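# The regret curves that one instance can force in multi-fidelity optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity optimization, a learner with budget $\Lambda$ pays more for less biased evaluations. For near-optimality dimension $d$ and bias $c^{-1/\gamma}$ at cost $c$, Fiegel, Gabillon and Valko showed that the minimax simple regret is $\Lambda^{-1/(d+\gamma)}$ up to logarithmic factors. Their hard instance changes with the budget. We characterize, up to subpolynomial factors, all the regret curves that a *single* instance can force across budgets, and we give one parameter-free algorithm that matches all of them. It follows that, for $d>0$, no instance is minimax-hard at every large budget. The exponent that can be sustained is exactly $\max_{0\le t\le d}(\gamma+t)(1-t/D)$ instead of $d+\gamma$, where $D$ is the dimension of the partitioning. Reaching it requires randomization and, when $\gamma>0$, the promotion of points from low to high fidelities. Minimax rates reveal neither requirement.

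## 1 Introduction

In multi-fidelity optimization, the learner searches for the maximum of a function through approximations whose accuracy has a price. Fiegel et al. (2020) determined the minimax rates of this problem under weak assumptions. The function is smooth only around one optimum, and each approximation is accurate only after an unknown increasing transformation. Their algorithm `Kometo` attains these rates up to logarithmic factors without knowing any parameter.

Their lower bound fixes the budget first and then builds a function that is hard for that budget. A user who tunes a model faces the opposite order: the function is fixed and the budget grows. In this paper we determine how far the guarantees of `Kometo` can be improved in that situation.

The improvement is polynomial. To be hard at one accuracy, a function must hide its optimum among many almost optimal cells. These cells fill a large volume, so random sampling finds one of them at a much smaller budget. Hardness at one budget is therefore paid for at others, and we compute the exact trade-off.

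**Related work.** The hierarchical framework comes from Munos (2011), Grill et al. (2015) and Bartlett et al. (2019). Sen et al. (2018) brought it to multiple fidelities. The closest work is Fiegel et al. (2020), whose assumptions we keep and whose way of turning a tree into an instance we reuse.

Instance-dependent complexities are known for algorithms that must *certify* their error (Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024; Zhao, 2026). There, a large near-optimal set is a burden. Bachoc et al. observe that it can help when no certificate is required, and Han et al. (2023) quantify this for random search through the scattering dimension. Potfer and Perchet (2026) bound cumulative regret through the geometry of level sets. Our question is different: we ask which difficulties at different budgets can coexist in one instance.

Nested random constructions give single instances that are hard *infinitely often*, both in bandits (Kleinberg, 2004) and in statistical learning (Antos and Lugosi, 1998; Bousquet et al., 2021). Our construction belongs to this family, but it controls all large budgets. Our algorithm combines a depth-by-depth search, as in Bartlett et al. (2019), with random sampling followed by successive halving, as in Hyperband (Jamieson and Talwalkar, 2016; Li et al., 2018).

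**Main contributions.**

- We give an explicit family of curves, each of which one instance can force on any policy (Theorem 1).
- We give a rank-based algorithm whose curve on every instance is dominated by a member of this family (Theorem 4).
- We deduce the exact trade-off between the best and the worst budgets (Corollary 6), and the exact second-order term at the best budgets when $d$ is large (Corollary 7).
- We prove that deterministic policies and policies without promotion fall polynomially short (Theorem 2). `Kometo` belongs to both classes.

## 2 Problem setting

The target is a function $f:\mathcal X\to\mathbb R$, and the *gap* of a point is $\Delta(x)=\sup f-f(x)$. For any $c\ge1$, the learner can observe $f_c(x)$ at cost at most $c$. There are unknown strictly increasing maps $G_c$ and an unknown cost-to-bias function $\Phi$ such that
$$\|f-G_c\circ f_c\|_\infty\le\Phi(c).$$

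A policy receives a budget $\Lambda$, makes adaptive and possibly random queries of total cost at most $\Lambda$, and outputs a point. It may behave in unrelated ways at different budgets.

We use the budgets $\Lambda=K^n$, where $K$ is the branching factor introduced below, and write $r_n$ for the expected gap of the output. The *effective exponent* $k_n$ is defined by
$$r_n=\Lambda^{-1/k_n},$$
with $k_n=0$ if $r_n=0$ and $k_n=\infty$ if $r_n\ge1$. Smaller is better. The quantities $\underline k=\liminf k_n$ and $\overline k=\limsup k_n$ describe the best and the worst budgets of a policy on a fixed instance.

**Problem setting remarks.** Some restriction on budgets is needed, since a policy could otherwise read a guess of the optimum from the digits of $\Lambda$. Our upper bounds extend to all budgets by rounding down. Our lower bounds extend to all budgets for policies whose regret is non-increasing in $\Lambda$.

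## 3 Assumptions

**Hierarchical partitioning.** The cell of depth $0$ is $\mathcal X$. Every cell has a representative point and is split into $K\ge2$ non-empty children. Numbering the children gives each point a sequence of *digits*, of which the first $h$ identify its cell of depth $h$. A *branch* is a nested sequence of cells, one at each depth.

**Assumption 1 (target).** There are $\nu>0$, $\rho\in(0,1)$ and a branch $(P^\star_h)$ such that $\Delta\le\nu\rho^h$ on $P^\star_h$. Moreover, for every $h$, at most $C\rho^{-dh}$ cells $P$ of depth $h$ satisfy $\inf_P\Delta\le3\nu\rho^h$.

Fiegel et al. state this for the branch of a maximizer. As in their lower bound, we do not require the branch to have a non-empty intersection.

**Assumption 2 (fidelities).** One of the following holds, with positive constants:

- (a) $\Phi(c)\le Ac^{-\alpha}$;
- (b) $\Phi(c)\le Be^{-c^\beta/\sigma}$;
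- (c) $\Phi(c)=0$ for $c\ge c_\star$.

Set $\gamma=1/\alpha$ in case (a), and $\gamma=0$ in cases (b) and (c). Define
$$D=\frac{\log K}{\log(1/\rho)},\qquad \delta=\frac dD,\qquad g=\frac\gamma D .$$
Thus $\rho^{-dh}=K^{\delta h}$, and accuracy $\rho^h$ costs about $K^{gh}$.

We assume $0<d\le D$ and $C\ge(K\rho^d)^{h_0}$, where $h_0=\lfloor\log3/\log(1/\rho)\rfloor$. No function satisfies Assumption 1 with a smaller $C$. All these parameters are fixed. An *instance* is a target with fidelities satisfying both assumptions. Constants, including those in $O(\cdot)$, depend only on the parameters.

In this notation, `Kometo` has $\overline k\le d+\gamma$ on every instance (Fiegel et al., 2020, Corollary 4).

## 4 Lower bounds

**Definition.** A *profile* is a non-decreasing map $v:\mathbb N\to\mathbb N$ with $(1-\delta)h\le v(h)\le h$. Its *curve* is
$$W_v(H)=\max_{0\le m\le H}\big[\,gm+\min\{m,v(H)\}-v(m)\,\big].\tag{1}$$

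The curve is non-decreasing, and $gH\le W_v(H)\le(g+\delta)H$.

To read (1), think of $K^{-v(h)}$ as the volume of the points with gap at most $\nu\rho^h$. To keep one point of gap $\nu\rho^H$, the learner must examine at accuracy $\rho^m$ either $K^{v(H)-v(m)}$ random candidates or all $K^{m-v(m)}$ candidate cells. Each examination costs $K^{gm}$.

**Theorem 1 (every curve can be forced).** For every profile $v$ and every policy, there is an instance such that, for all large $H$ and all $n$,
$$n\le W_v(H)-2H^{3/4}\quad\Longrightarrow\quad r_n\ge\tfrac12\nu\rho^H .$$

Call a policy *non-promoting* if it first makes queries of non-increasing cost, then names $O(\log\Lambda)$ points, and finally selects its output among them by any means. Every policy that uses one fidelity per budget is non-promoting.

So is `Kometo`, even with random representatives. Its choices at a fidelity level depend only on evaluations at that level and above. Its exploration can therefore be executed from the highest level down, before it cross-validates its $O(\log\Lambda)$ candidates.

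**Theorem 2 (restricted policies).**

1. Every deterministic policy has an instance with $\underline k\ge d+\gamma$.
2. Under Assumption 2(a), every non-promoting policy has an instance with $\underline k\ge\gamma+\max_{0\le t\le d}t(1-t/D)$.

**Ideas of the proof.** For each accuracy $\rho^H$, we plant a random cell of depth $v(H)$. It is placed inside the cell planted for accuracy $\rho^m$, where $m$ attains the maximum in (1). The planted cells form a tree, and every route to accuracy $\rho^H$ crosses an edge that costs about $K^{W_v(H)}$ or more. A sparse set of further random digits ensures that cheap evaluations alone never suffice. The proofs are in Appendix A.

**Link with the upper bounds.** A profile that follows $(1-\delta)h$ and then jumps to $h$ recovers the exponent $d+\gamma$ at the jump. Section 6 shows that the curves $W_v$ are the only obstructions.

## 5 Algorithm

Evaluating at *level* $a$ means requesting $f_{K^a}$. Cells are evaluated at their representatives, and ties are broken by a fixed order.

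**Probes.** A *probe* consists of a uniformly random branch and an independent depth $E$, with
$$\mathbb P(E=h)=\frac1{(h+1)(h+2)},\qquad\text{so that}\qquad\mathbb P(E\ge H)=\frac1{H+1}.$$
Its point is the representative of the cell of depth $E$ on the branch. We write $\mu$ for the law of a probe. No measure on $\mathcal X$ is needed.

> **Algorithm `DSH` (descend, sample, halve)**
>
> **Input:** the partitioning and the budget $K^n$.
>
> **Init:** $\ell=\lceil n^{2/3}\rceil$ and $b=n-\lceil n^{3/4}\rceil$. A *plan* is a tuple of non-negative integers $(H,i,a_1,w_1,\dots,a_i,w_i)$ with $H\le n^2$, $i\le\ell$ and $a_j,w_j\le n$.
>
> **For each plan:**
>
> 1. *Descent.* Let $L_0=\{\mathcal X\}$. For $j=1,\dots,i$, evaluate at level $a_j$ all descendants of depth $j^2$ of the cells of $L_{j-1}$. Let $L_j$ be the best $K^{w_j}$.
> 2. *Sampling.* Draw $K^\ell|L_i|$ independent probes, conditioned on passing through a cell of $L_i$ and on $E\ge H$.
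> 3. *Halving.* For $a=0,\dots,b$, evaluate the remaining probes at level $a$ and keep the best $K^{b-a}$.
>
> Skip the plan if a stage of its descent could cost more than $K^b$, or if its sample would exceed $K^b$ probes.
>
> **Output:** the best survivor over all plans, compared at level $b$.

When fewer items are available than should be kept, all are kept. The algorithm uses no parameter of the instance, and it only compares values obtained at the same fidelity.

## 6 Theoretical guarantees

**Proposition 3 (budget use).** For all large $n$, `DSH` spends at most $K^n$.

For the finitely many other $n$, we let it output an arbitrary point.

**Theorem 4 (no other curve can be forced).** There is a constant $c_1$ such that every instance has a profile $v$ for which `DSH` satisfies, for all large $H$ and all $n$,
$$n\ge W_v(H)+H^{4/5}\quad\Longrightarrow\quad r_n\le c_1\rho^H .$$

Together, Theorems 1 and 4 give a form of minimax optimality that holds for the whole curve at once.

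**Corollary 5 (optimality at all budgets).** There is a constant $c_2>0$ with the following property. For every instance $I$ and every policy $\pi$, there is one instance $I'$ such that, for all small $\varepsilon$: if $\pi$ has regret below $c_2\varepsilon$ on $I'$ at a budget $\Lambda$, then `DSH` has regret at most $\varepsilon$ on $I$ at every budget above $\Lambda\exp(O(\log^{4/5}(1/\varepsilon)))$.

Say that a pair $(k_-,k_+)$ *can be forced* if every policy has an instance with $\underline k\ge k_-$ and $\overline k\ge k_+$. Let
$$\varphi(t)=\max\{\gamma,\ (\gamma+t)(1-t/D)\}.$$

**Corollary 6 (best and worst budgets).** The pair $(k_-,k_+)$ can be forced if and only if some $t\in[0,d]$ satisfies
$$k_-\le\varphi(t)\qquad\text{and}\qquad k_+\le\gamma+t .$$
On every instance, `DSH` has $\underline k\le\varphi(t)$ and $\overline k\le\gamma+t$ for some $t\in[0,d]$. In particular, the largest exponent that can be forced at all large budgets is $\kappa=\max_{0\le t\le d}\varphi(t)<d+\gamma$:

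| Regime | $\kappa$ |
|---|---|
| $\gamma\ge D$ | $\gamma$ |
| $\gamma<D$ and $d\le(D-\gamma)/2$ | $(\gamma+d)(1-d/D)$ |
| $\gamma<D$ and $d>(D-\gamma)/2$ | $(D+\gamma)^2/(4D)$ |

In the last regime, the correction to the rate $\Lambda^{-1/\kappa}$ exceeds every power of $\log\Lambda$, and we can identify it.

**Corollary 7 (second-order term).** If $\gamma<D$ and $d>(D-\gamma)/2$, then, with $\Lambda=K^n$,
$$\min_{\text{policies}}\ \max_{\text{instances}}\ \liminf_{n\to\infty}\Big(\frac{k_n}\kappa-1\Big)(\ln\ln\Lambda)^2=\frac14\ln^2\frac{2D}{D+\gamma},$$
and `DSH` attains the minimum.

## 7 Examples

**Exact evaluations.** Partition $[0,1]^D$ into dyadic cubes. Every Lipschitz function satisfies Assumption 1 with $\rho=1/2$ and $d=D$, and the minimax regret is of order $\Lambda^{-1/D}$. By Corollary 6, `DSH` optimizes *every* Lipschitz function with regret at most $\Lambda^{-4/D+o(1)}$ along an unbounded sequence of budgets. The constant $4$ is optimal under Assumption 1. Our hard targets are step functions, so we do not claim this optimality for the Euclidean Lipschitz class.

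**Biased evaluations.** Take $d=D=6$ and bias $c^{-1/2}$, so that the minimax regret is $\Lambda^{-1/8}$. One instance can force the following regret at all large budgets, up to $\Lambda^{o(1)}$.

| Policies | Forced regret | Matched by |
|---|---|---|
| Deterministic | $\Lambda^{-1/8}$ | `Kometo` |
| Randomized, non-promoting | $\Lambda^{-2/7}$ | lower bound only |
| All | $\Lambda^{-3/8}$ | `DSH` |

## 8 Discussion

**What several fidelities are good for.** `Kometo` is minimax optimal up to logarithms without randomizing or promoting. On fixed instances, each of the two is worth a polynomial factor, since both exponents in Theorem 2 are strictly larger than $\kappa$. When $\gamma\ge D$, the whole search costs, infinitely often, about as much as one evaluation at the target accuracy.

**Limitations.** `DSH` is designed to show that the lower bounds are tight. Its enumeration of plans has overhead $\Lambda^{o(1)}$, which is too large for practice and larger than the logarithmic overhead of `Kometo`. We leave open whether Theorem 4 holds with polylogarithmic overhead.

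## A Proofs of the lower bounds

Let $\Psi(c)=Ac^{-\alpha}$ in case (a), and $\Psi\equiv0$ otherwise. Given sets $\mathcal X=U_0\supseteq U_1\supseteq\cdots$, define
$$f(x)=-\nu\rho^{\sup\{h\,:\,x\in U_h\}},\qquad f_c=\min\{f,-\Psi(c)\},\tag{2}$$
with $\rho^\infty=0$. These are the only fidelities, and $f_c$ costs exactly $c$.

Call a query of cost $c$ *$m$-sharp* if $\Psi(c)<\nu\rho^m$. Such a query costs at least $c_0K^{gm}$, for a constant $c_0>0$. The answer to any other query is determined by $\min\{f,-\nu\rho^m\}$, and hence by $U_0,\dots,U_m$.

The next lemma restates Lemma 5 of Fiegel et al. (2020).

**Lemma 8.** If each $U_h$ is a union of at least one and at most $K^{\delta h}$ cells of depth $h$, then (2) is an instance.

*Proof.* By König's lemma, some branch has its cell of depth $h$ inside $U_h$ for every $h$. Hence $\sup f=0$, and $\Delta\le\nu\rho^h$ on that cell.

For $h\ge h_0$, the cells of depth $h$ with $\inf\Delta\le3\nu\rho^h$ lie in $U_{h-h_0}$. There are at most $K^{h_0+\delta(h-h_0)}\le C\rho^{-dh}$ of them. For $h<h_0$, we have $K^h\le C\rho^{-dh}$. Finally, $f\le0$ gives $\|f-f_c\|_\infty\le\Psi(c)$. ∎

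### A.1 The random instance

Fix a profile $v$ and write $W=W_v$.

**Parents.** For each $J\ge1$, fix a maximizer $m$ in the definition of $W(J)$. If $\sqrt J\le m<J$, call $J$ *regular* and set $q(J)=m$. Otherwise set $q(J)=J-1$. A non-regular $J$ satisfies
$$W(J)\le\max\{gJ,(1+g)\sqrt J\}.\tag{3}$$
For $h\ge1$, let $I_h=\{J:q(J)<h\le J\}$. Every $J\in I_h$ other than $h$ is regular, and so has $\sqrt J<h$. Hence $|I_h|\le h^2$.

**Words.** Call a digit position *pinned* if it is a perfect square or is at most a constant $h_2$ chosen below. Call it *free* otherwise. Draw independent uniform digits $\xi_s$ for the pinned positions $s$.

Let $\omega_0$ be the empty word. For $J\ge1$, let $\omega_J$ be a word of length $v(J)$ that extends $\omega_{q(J)}$. Each new pinned position $s$ receives $\xi_s$, and each new free position receives a fresh uniform digit.

**Level sets.** A point $x$ belongs to $U_h$ if both conditions hold:

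- its digits agree with $\xi$ at all pinned positions up to $h$;
- for some $J\ge h$, called a *witness*, its digits agree with $\omega_J$ up to position $\min\{h,v(J)\}$.

These sets are nested, and $U_h$ is a non-empty union of cells of depth $h$. If $J$ is a witness and $q(J)\ge h$, then $q(J)$ is also a witness. So for $h\ge1$, the smallest witness lies in $I_h$.

For $h\le h_2$, the set $U_h$ is one cell. For larger $h$, each witness leaves undetermined only free positions in $((1-\delta)h,h]$. Thus $U_h$ has at most
$$h^2K^{\delta h+2-(1-\sqrt{1-\delta})\sqrt h}$$
cells. Since $\delta>0$, we can choose $h_2$ so that this is at most $K^{\delta h}$ for all $h>h_2$. By Lemma 8, every outcome is an instance.

The sets $U_0,\dots,U_m$ are independent of $(\xi_s)_{s>m}$. Therefore, if a point $x$ is computed from these sets and from independent randomness, then for $H>m$,
$$\mathbb P(x\in U_H)\le K^{-(\sqrt H-\sqrt m-1)}.\tag{4}$$

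**Lemma 9.** There is a constant $c_3>0$ such that, for all large $H$, any policy with budget $1\le\Lambda\le K^{W(H)-2H^{3/4}}$ outputs a point of $U_H$ with probability at most $\exp(-c_3H^{1/4})$. The probability is over both the instance and the policy.

*Proof.* **Case 1: $W(H)\le gH+H^{3/4}$.** Then $1\le\Lambda\le K^{gH-H^{3/4}}$, so $g>0$. Let $m=\lceil H-H^{3/4}/(2g)\rceil$. For large $H$ we have $\Lambda<c_0K^{gm}$, so no query is $m$-sharp. The claim follows from (4).

**Case 2: $W(H)>gH+H^{3/4}$.** By (3), $H$ is regular when it is large, and then every $J\in I_H$ is regular. For such $J$, set
$$s_J=\min\{q(J),v(J)\}-v(q(J)).$$
Since $W$ is non-decreasing and $q(J)<H$,
$$s_J=W(J)-gq(J)\ge W(H)-gq(J)\ge H^{3/4}.\tag{5}$$
Say that $x$ *hits* $J$ if it agrees with $\omega_J$ up to position $\min\{q(J),v(J)\}$.

Define $U_h^0$ like $U_h$, but allow only witnesses smaller than $H$. In particular $U^0_H=\emptyset$. Let $f^0\le f$ and $f^0_c$ be given by (2) for these sets.

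Suppose that $f(x)\ne f^0(x)$, and let $h\le H$ be the first index with $x\notin U^0_h$. Then $x\in U_h$, and its smallest witness $J$ satisfies $J\ge H$ and $q(J)<h$. So $J\in I_H$ and $x$ hits $J$. If also $f_c(x)\ne f^0_c(x)$, then
$$\Psi(c)<-f^0(x)=\nu\rho^{h-1}\le\nu\rho^{q(J)}.$$
We have shown two facts:

- Every point of $U_H$ hits some $J\in I_H$.
- A query that distinguishes $f$ from $f^0$ hits some $J\in I_H$ and is $q(J)$-sharp.

Condition on $\xi$, on $(\omega_J)_{J<H}$ and on the randomness of the policy. This fixes the run of the policy on $f^0$. For $J\in I_H$, the fresh digits of $\omega_J$ are still uniform. At most $\sqrt H+h_2$ positions below $H$ are pinned, so a fixed point hits $J$ with probability at most $K^{-s_J+\sqrt H+h_2}$.

The fixed run has one output and at most $\Lambda/(c_0K^{gq(J)})$ queries that are $q(J)$-sharp. Suppose that, for every $J\in I_H$, none of these points hits $J$. Then the run on $f$ is identical and its output is outside $U_H$. By (5), the opposite event has probability at most
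$$\sum_{J\in I_H}\Big(1+\frac{\Lambda}{c_0K^{gq(J)}}\Big)K^{-s_J+\sqrt H+h_2}\le H^2K^{\sqrt H+h_2}\Big(K^{-H^{3/4}}+\frac{K^{-2H^{3/4}}}{c_0}\Big).$$
This is below the claimed bound for large $H$. ∎

*Proof of Theorem 1.* Let $p_{n,H}$ be the probability, given the instance, that the output at budget $K^n$ lies in $U_H$. For each $H$, there are $O(H)$ integers $0\le n\le W(H)-2H^{3/4}$. By Lemma 9, the sum of $p_{n,H}$ over all these pairs has finite expectation.

So for almost every instance, only finitely many of these pairs have $p_{n,H}>1/2$. Points outside $U_H$ have gap at least $\nu\rho^H$, which concludes. ∎

### A.2 Proof of Theorem 2

**Deterministic policies.** Let $\tau(h)=K^{\delta h-\sqrt h}$. We build $U_h$ inductively as a union of $\lceil\tau(h)\rceil\le K^{\delta h}$ cells of depth $h$.

Suppose that $U_0,\dots,U_h$ are built. If $h$ is large, run the policy on $\min\{f,-\nu\rho^h\}$, which is already determined, at every budget $K^n$ with $n\le(g+\delta)h-2\sqrt h$. Mark each cell of $U_h$ that contains an output or an $h$-sharp query of one of these runs. The number of marked cells is at most
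$$(2/c_0)K^{\delta h-2\sqrt h}+O(h)\le\tau(h)/h.$$
The unmarked cells therefore have at least $K\tau(h)(1-1/h)$ children. For large $h$ this is at least $\tau(h+1)$, because
$$\tau(h+1)/\tau(h)\le K^{1-1/(2\sqrt{h+1})}.$$
Choose $U_{h+1}$ among these children. For the finitely many small $h$, do the same with no marks.

Lemma 8 gives an instance. Each run considered above is unchanged on this instance, since its $h$-sharp queries avoid $U_{h+1}$. Its output also avoids $U_{h+1}$. Thus $r_n\ge\nu\rho^h$ whenever $h$ is large and $n\le(g+\delta)h-2\sqrt h$. This gives $\underline k\ge D(g+\delta)=d+\gamma$.

**Non-promoting policies.** Let $t=\min\{d,D/2\}$, $p=1-t/D$ and $v(h)=\lceil ph\rceil$. Let $S$ be the curve (1) with $g$ replaced by $0$. The term of index $v(H)$ gives $S(H)\ge p(1-p)H-O(1)$. Build the random target of Section A.1 from $S$, and give it the fidelities (2) with $\Psi(c)=Ac^{-\alpha}$.

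Fix a large $m$ and $n\le gm+S(m)-3m^{3/4}$. Before the policy names its shortlist, its $m$-sharp queries form an initial segment of length at most $K^{S(m)-2m^{3/4}}$. A policy with exact evaluations of unit cost can simulate this segment and output its best point. By Lemma 9, applied with $g=0$ and $\Psi\equiv0$, the segment meets $U_m$ with probability at most $\exp(-c_3m^{1/4})$.

If the segment misses $U_m$, the shortlist equals the one produced on $\min\{f,-\nu\rho^m\}$. Let $H=m+\lceil m^{3/4}\rceil$. By (4), the latter shortlist meets $U_H$ with probability $O(m)\exp(-\Omega(m^{1/4}))$.

These bounds are summable over $m$ and $n$. As for Theorem 1, some instance has $r_n\ge\frac12\nu\rho^H$ for all large $m$ and all such $n$. Hence $\underline k\ge D(g+p(1-p))=\gamma+t(1-t/D)$. ∎

## B Upper bounds

*Proof of Proposition 3.* There are at most $(n^2+1)(\ell+1)(n+1)^{2\ell}=K^{O(n^{2/3}\log n)}$ plans. Each one that is run costs at most $(\ell+K(b+1))K^b$. Since $b\le n-n^{3/4}$, the total is at most $K^n$ for large $n$. ∎

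**Accuracy of comparisons.** Let $a^\star(m)=\lceil gm+b_0\sqrt m\rceil$. In each case of Assumption 2, a large constant $b_0$ ensures that $\Phi(K^a)\le\nu\rho^m$ whenever $m\ge1$ and $a\ge a^\star(m)$. Since the maps $G_c$ are increasing,
$$a\ge a^\star(m)\ \text{ and }\ f_{K^a}(x)\ge f_{K^a}(y)\quad\Longrightarrow\quad\Delta(x)\le\Delta(y)+2\nu\rho^m.\tag{6}$$
This also holds for $m=0$, because $\Delta\le\nu$ everywhere.

Fix an integer $h_1$ with $3\rho^{h_1}\le1$. A gap of at most $3\nu\rho^m$ is then at most $\nu\rho^{(m-h_1)_+}$.

**The reference descent.** Fix an instance. We define one infinite descent, which does not depend on the budget. At stage $j$, use the level $a_j=a^\star(j^2)$. Let $R_j$ be the rank of $P^\star_{j^2}$ among the evaluated cells, and set $w_j=\lceil\log_KR_j\rceil$. By induction, $P^\star_{j^2}\in L_j$. From now on, $L_j$ denotes these lists.

**The profile of the instance.** Define
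$$M_j(H)=\mu\{\text{probes through }L_j\text{ with }E\ge H\text{ and gap at most }\nu\rho^H\}.$$
This is non-increasing in both $j$ and $H$. Let
$$i(H)=\min\{j:M_j(H)\ge K^{-(j+3)^2}\},\qquad u(H)=i(H)^2 .$$

**Lemma 10.** There is a profile $v$ with $|u(H)-v(H)|=O(\sqrt H+1)$. Moreover, for all $j$ and $m$,
$$M_j(m)\le K^{-\min\{j^2,\,u(m)\}}.\tag{7}$$

*Proof.* Let $j=\lceil\sqrt H\rceil$. The probes through $P^\star_{j^2}$ with $E=j^2$ give
$$M_j(H)\ge\frac{K^{-j^2}}{(j^2+1)(j^2+2)}\ge K^{-(j+3)^2}.$$
So $i(H)\le\lceil\sqrt H\rceil$.

The point of a probe with $E\ge H$ lies in the cell of depth $H$ of its branch. Assumption 1 therefore gives $M_j(H)\le CK^{-(1-\delta)H}$ for every $j$. Hence $u(H)\ge(1-\delta)H-O(\sqrt H+1)$. Since $u$ is non-decreasing, we can take
$$v(H)=\min\big\{H,\max\{u(H),\lceil(1-\delta)H\rceil\}\big\}.$$

If $j<i(m)$, then (7) follows from the definition of $i(m)$. If $j\ge i(m)\ge1$, then $M_j(m)\le M_{i(m)-1}(m)\le K^{-u(m)}$. If $i(m)=0$, then (7) is trivial. ∎

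Write $W=W_v$ for this profile.

**Lemma 11.** For $H\ge1$ and $j\le i(H)$, we have $\log_K|L_j|\le W(H)-gj^2+O(\sqrt H)$.

*Proof.* The case $j=0$ is trivial. Otherwise let $m=\min\{(j^2-h_1)_+,H\}$. Since $j^2\le u(H)\le H+O(\sqrt H)$,
$$m\le j^2\le\min\{m,v(H)\}+O(\sqrt H).$$
By (6), the best $R_j$ cells of stage $j$ have representatives of gap at most $3\nu\rho^{j^2}$, and hence at most $\nu\rho^m$. Counting the probes through these cells with $E=j^2$ gives
$$\frac{R_jK^{-j^2}}{(j^2+1)(j^2+2)}\le M_j(m).$$
Using (7), $|L_j|\le KR_j$ and $v(m)\le\min\{m,v(H)\}$, we obtain
$$\log_K|L_j|\le(j^2-u(m))_++O(\sqrt H)\le\min\{m,v(H)\}-v(m)+O(\sqrt H).$$
By (1), this is at most $W(H)-gm+O(\sqrt H)$, and $m=j^2-O(\sqrt H)$. ∎

*Proof of Theorem 4.* Let $H$ be large and $n\ge W(H)+H^{4/5}$. Then $\sqrt H\le n^{5/8}=o(\ell)$. Since $W(H)=O(H)$ and $x-2x^{3/4}$ is increasing for large $x$, we also have $n-2n^{3/4}\ge W(H)$. Therefore
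$$b\ge W(H)+n^{3/4}-1.\tag{8}$$
Consider the plan formed by $H$ and the first $i=i(H)$ stages of the reference descent.

**The plan is run.** By Lemma 11, stage $j$ costs at most
$$|L_{j-1}|K^{2j-1+a^\star(j^2)}\le K^{W(H)+O(\sqrt H)}.$$
The sample has size at most $K^{\ell+W(H)+O(\sqrt H)}$. By (8), both are at most $K^b$, and all entries of the plan are in the allowed ranges.

**The sample contains a good probe.** The conditioning event of the sampling step has probability $|L_i|K^{-i^2}/(H+1)$. So the expected number of sampled probes with gap at most $\nu\rho^H$ is
$$(H+1)K^{\ell+i^2}M_i(H)\ge K^{\ell-6i-9}\ge K^{\ell/2}.$$
Except with probability $\exp(-K^{\ell/2})$, the sample contains such a probe $y$.

**The good probe survives the low levels.** For a level $a$, let $m_a$ be the largest $m$ with $a^\star(m)\le a$. Fix $a<a^\star(H)$, and write $m=m_a<H$ and $m'=(m-h_1)_+$. Since $a^\star$ has bounded increments, $a\le gm+O(\sqrt H)$.

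Let $Z_a$ be the number of probes in the initial sample with gap at most $\nu\rho^{m'}$. By (6), it counts every probe that ranks at least as high as $y$ at level $a$. We claim that
$$\mathbb EZ_a\le K^{\ell+W(H)-gm+O(\sqrt H)}.\tag{9}$$
If $m\le i^2$, this follows from $Z_a\le K^\ell|L_i|$ and Lemma 11. If $m>i^2=u(H)$, then (7) gives $\mathbb EZ_a\le(H+1)K^{\ell+u(H)-u(m')}$, and
$$u(H)-u(m')\le\min\{m',v(H)\}-v(m')+O(\sqrt H)\le W(H)-gm+O(\sqrt H).$$
This proves (9).

By (8) and (9), $\mathbb EZ_a\le K^{b-a}/2$. Also $K^{b-a}\ge K^\ell$, because $a\le W(H)+O(\sqrt H)$. The variable $Z_a$ is binomial, so the Chernoff bound gives
$$\mathbb P(Z_a\ge K^{b-a})\le\exp(-K^\ell/6).$$
Outside these events, $y$ survives every level $a<a^\star(H)$.

**The high levels lose little.** We have $a^\star(H)\le b$ by (8). At a level $a\ge a^\star(H)$, the smallest gap among the remaining probes grows by at most $2\nu\rho^{m_a}$, by (6). Here $m_a\ge H$, and each value of $m_a$ occurs for $O(1)$ levels. The total growth is therefore $O(\rho^H)$. The final comparison between plans adds at most $2\nu\rho^H$.

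The failure probability is at most $\exp(-K^{\ell/2})+n\exp(-K^\ell/6)$. This is at most $\rho^H$, since $H\le n^{5/4}$. All gaps are at most $\nu$, so $r_n=O(\rho^H)$. ∎

## C Proofs of the corollaries

*Proof of Corollary 5.* Let $v$ be the profile of $I$ from Theorem 4, and let $I'$ be the instance from Theorem 1 for $v$ and $\pi$. Let $H$ be the least integer with $c_1\rho^H\le\varepsilon$, and set $c_2=\nu\rho/(2c_1)$.

If $\pi$ has regret below $c_2\varepsilon\le\frac12\nu\rho^H$ at budget $K^n$, then $n>W_v(H)-2H^{3/4}$. Theorem 4 then applies to every budget above $K^{n+2H^{3/4}+H^{4/5}}$. ∎

*Proof of Corollary 6.* Recall that $\rho^H=K^{-H/D}$. Taking $n$ proportional to $H$ in Theorem 4 shows that `DSH` satisfies
$$\underline k\le D\liminf\frac{W_v(H)}H,\qquad\overline k\le D\limsup\frac{W_v(H)}H.$$
Theorem 1 gives the reverse inequalities on its instance. It remains to analyze the curves. Let
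$$F(p)=\max\{g,\ p(1+g-p)\}.$$
For $p=1-t/D$, we have $DF(p)=\varphi(t)$ and $D(1+g-p)=\gamma+t$.

**Upper bounds.** Given a profile, let $p=\liminf v(H)/H\in[1-\delta,1]$. Uniformly in $m\le H$, we have $v(m)\ge pm-o(H)$. Hence $W_v(H)\le(1+g-p)H+o(H)$. Along a sequence with $v(H)/H\to p$,
$$\frac{W_v(H)}H\le\max_{0\le x\le1}\big[(g-p)x+\min\{x,p\}\big]+o(1)=F(p)+o(1),\tag{10}$$
because the maximum is attained at $x\in\{0,p,1\}$. This proves the claim on `DSH`, and therefore the "only if" direction.

**Lower bounds.** Let $p\in[1-\delta,1]$. For $p=1$, any profile works. For $0<p<1$, take $H_0$ large and $H_{j+1}=\lfloor H_j/p\rfloor$. For $p=0$, take $H_{j+1}=H_j^2$.

Set $v(H)=H$ for $H\le H_0$, and $v(H)=H_j$ for $H_j<H\le H_{j+1}$. This is a profile. On the latter interval, the term $m=H_j$ in (1) gives, for $j\ge1$,
$$W_v(H)\ge(1+g)H_j-H_{j-1}=(1+g-p-o(1))H_j .$$
Taking $H=H_j+1$ yields $\limsup W_v(H)/H\ge1+g-p$. Using $H_j\ge pH$ and $W_v(H)\ge gH$ yields $\liminf W_v(H)/H\ge F(p)$. ∎

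*Proof of Corollary 7.* Let
$$p_*=\frac{1+g}2\in(1-\delta,1),\qquad\theta=p_*^2=\frac\kappa D,\qquad\lambda=\ln\frac1{p_*}.$$
The error terms in Theorems 1 and 4 are $o(H/\ln^2H)$, and $\ln\ln K^n=\ln H+O(1)$ when $n$ is of order $H$. So it suffices to prove
$$\max_v\ \liminf_{H\to\infty}\Big(\frac{W_v(H)}{\theta H}-1\Big)\ln^2H=\frac{\lambda^2}4 .$$

**A profile that attains the value.** Let $\epsilon_H=\lambda/(2\ln H)$. Take $v(H)=\lfloor p_*H(1-\epsilon_H)\rfloor$ for large $H$, and $v(H)=\lceil(1-\delta)H\rceil$ before.

For $m=v(H)$, we have $1/\epsilon_H-1/\epsilon_m\to2$, so $\epsilon_m-\epsilon_H=(2+o(1))\epsilon_H^2$. Therefore
$$W_v(H)\ge2p_*m-v(m)\ge\theta H(1-\epsilon_H)(1+\epsilon_m)-O(1)=\theta H\big(1+(1+o(1))\epsilon_H^2\big).$$

**No profile exceeds it.** We use a discrete form of the Riccati argument behind Kneser's oscillation criterion. Suppose that, for some $\zeta>\lambda^2/4$ and all large $H$,
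$$W_v(H)\ge\theta_HH,\qquad\theta_H=\theta\,(1+\zeta/\ln^2H).$$
Write $v(H)/H=p_*(1+y_H)$. Since $F(p)<\theta$ for $p\ne p_*$, (10) forces $\liminf y_H=0$.

Let $m=xH$ be a maximizer in (1), and let $p=v(H)/H$. Then $\theta/(1+g)\le x\le1$ and
$$p_*(1+y_m)\le g+\frac{\min\{x,p\}-\theta_H}{x}.\tag{11}$$
For large $H$ we have $p>\theta_H$, so the right side is largest at $x=p$. This gives
$$y_m\le y_H-\frac{y_H^2+\zeta/\ln^2H}{1+y_H}.\tag{12}$$

At $(p,\theta_H)=(p_*,\theta)$, the right side of (11) equals $p_*$ for $x=p_*$ and is smaller for every other $x$. By compactness, (12) and $\liminf y_H=0$, every $\eta>0$ therefore admits $\eta'\in(0,\eta)$ and $H_1$ such that
$$H\ge H_1,\ \ |y_H|\le\eta'\quad\Longrightarrow\quad|y_m|\le\eta',\ \ |\ln(H/m)-\lambda|\le\eta .$$

For such $H$, let $s=\ln H$ and $z_H=y_H\ln H$. Multiplying (12) by $\ln m$ gives
$$z_m\le z_H-\frac1s\Big[z_H\ln\frac Hm+\frac{\ln m}{s(1+y_H)}\,(z_H^2+\zeta)\Big].$$
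The polynomial $z^2+\lambda z+\zeta$ has no real root. So for small $\eta$ and large $H_1$, the bracket is at least $\zeta'(1+z_H^2)$, for some fixed $\zeta'\in(0,1]$.

Since $|z_H|\le s$, the decrement $\zeta'(1+z_H^2)/s$ is at most $1+|z_H|$. On the interval of this length below $z_H$, we have $1+z^2\le6(1+z_H^2)$. Hence
$$\arctan z_m\le\arctan z_H-\frac{\zeta'}{6\ln H}.$$

Start from an arbitrarily large $H$ with $|y_H|\le\eta'$, and iterate $H\mapsto m$ until the index falls below $H_1$. Each step lowers $\ln H$ by between $\lambda-\eta>0$ and $\lambda+\eta$. The sum of $1/\ln H$ over the steps thus tends to infinity with the starting point. This is impossible, since $\arctan$ is bounded. ∎
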